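# Exact uniform error of smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** The uniform error of the smoothing spline estimator in random design regression is shown to agree almost surely, to first order, with an explicit deterministic quantity. This holds on the whole design interval, with the bias included, and uniformly in the smoothing parameter. In particular, we evaluate the upper limit that Eggermont and LaRiccia (2006) proved to be finite, and we do so over a much wider range of smoothing parameters. For splines of order at least two and noise independent of the design, we give a necessary and sufficient condition on the range for that upper limit to be finite.

## 1. Introduction

This paper deals with two questions about the uniform error of smoothing splines: for which smoothing parameters the usual almost sure rate is valid, and what constant goes with it. We answer both by comparing the exact weight function of the spline, point by point, with a deterministic reproducing kernel.

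Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X\in[0,1]$ and $Y$ is integrable. Throughout, we assume that for an integer $m\ge1$,

$$(1.1)\qquad f_o(x)=\mathbb E[\,Y\mid X=x\,]\quad\text{belongs to } W^{m,\infty}(0,1),$$

and that the law $W$ of $X$ has a density $w$ with

$$(1.2)\qquad 0<w_1\le w(x)\le w_2<\infty,\qquad x\in[0,1].$$

Write $D=Y-f_o(X)$, $D_i=Y_i-f_o(X_i)$ and $\sigma^2(x)=\mathbb E[D^2\mid X=x]$. The norms of $L^2(0,1)$ and $L^\infty(0,1)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. The smoothing spline $f^{nh}$ solves

$$(1.3)\qquad \text{minimize}\quad \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+h^{2m}\|f^{(m)}\|^2\quad\text{over } f\in W^{m,2}(0,1).$$

Given positive numbers $a_n\to0$, put $\mathcal H_n=[a_n,\frac12]$ and

$$(1.4)\qquad Q=\limsup_{n\to\infty}\sup_{h\in\mathcal H_n}\frac{\|f^{nh}-f_o\|_\infty}{r_n(h)},\qquad r_n(h)^2=h^{2m}+\frac{\log(1/h)\vee\log\log n}{nh}.$$

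Eggermont and LaRiccia [4] assume that

$$(1.5)\qquad \sup_x\mathbb E[\,|D|^\kappa\mid X=x\,]<\infty$$

for some $\kappa>2$. Their main theorem says that $Q<\infty$ almost surely when $a_n=\gamma(n^{-1}\log n)^{1-2/\kappa'}$, with $\gamma>0$ and $2<\kappa'<\min(\kappa,4)$. Thus $h\gg n^{-1/2}$, however light the tails of the noise are. They leave the value of $Q$ open, and suggest the bootstrap for finding its analogue under undersmoothing.

More is known for convolution kernel estimators. Einmahl and Mason [7] bound the stochastic error uniformly in $h\ge\gamma(n^{-1}\log n)^{1-2/\kappa}$. Exact constants for the centered estimator, under continuity assumptions, are given in [3, 6, 14]. For smoothing splines, the equivalent kernel is due to Silverman [13], and exponential envelopes for the weight function to Nychka [10]. Confidence bands are treated in the monograph [5] and, away from the boundary and for deterministic $h$, by Shang and Cheng [12]. Uniform error bounds for kernel ridge regression may be found in [8, 11, 15]. Among these, Hou and Li [8] reach $h\ge Cn^{-1}\log n$, with high probability for each deterministic $h$, for a wavelet kernel and sub-Gaussian noise. We know of no earlier evaluation of $Q$, nor of necessary conditions on the range of $h$ for smoothing splines.

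To state the results, let

$$(1.6)\qquad q_n=\frac{na_n}{\log n},\qquad p_n=\frac{na_n^{2m+1}}{\log n},\qquad b_n=\sqrt{q_n(1+p_n)}\,\log n .$$

Call $(a_n)$ *regular* if $a_n=O(n^{-\tau})$ for some $\tau\in(0,1)$, and $a_n$, $q_n$, $p_n$ are eventually monotone. The tails of the noise enter through

$$(1.7)\qquad T(\eta)=\sup_x\sum_{n\ge2}\mathbb P[\,|D|>\eta b_n\mid X=x\,].$$

**Theorem 1.** *Assume* (1.1) *and* (1.2), *and let $(a_n)$ be regular.*

(a) *If $\liminf q_n>0$ and $T(\eta)<\infty$ for some $\eta>0$, then $Q<\infty$ almost surely.*

(b) *If $\liminf q_n>0$ and $\sum_n\mathbb P[|D|>\eta b_n]=\infty$ for all $\eta>0$, then $Q=\infty$ almost surely.*

(c) *If $\liminf q_n=0$, $m\ge2$ and $\mathbb P[D\ne0]>0$, then $Q=\infty$ almost surely.*

So, for $m\ge2$ and nonzero noise independent of the design, the condition in (a) is necessary and sufficient. For such noise, the range $h\ge\gamma n^{-1}\log n$ is allowed exactly when $|D|$ has an exponential moment, and no lower cut-off of smaller order is ever allowed. For $\kappa>1$, the choice

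$$(1.8)\qquad a_n=\begin{cases}\gamma\, n^{2/\kappa-1}/\log n,&\kappa\ge2+1/m,\\ \gamma\, n^{-(1-1/\kappa)/(m+1)},&1<\kappa<2+1/m,\end{cases}$$

gives $b_n\asymp n^{1/\kappa}$. Then (1.5) implies $T(\eta)<\infty$ for all $\eta$, and by (b), $\mathbb E|D|^\kappa<\infty$ is necessary for $Q<\infty$. The range (1.8) is wider than those of [4] and [7], and admits noise of infinite variance. Its first line corresponds to the moment condition in Lai's law for delayed sums [9].

We turn to the constant. Let $R_h$ be the reproducing kernel of $W^{m,2}(0,1)$ for the inner product $\int fg\,dW+h^{2m}\int f^{(m)}g^{(m)}$, and put

$$B_h(t)=\int R_h(t,x)f_o(x)\,dW(x)-f_o(t),\qquad v_h(t)=h\int R_h(t,x)^2\sigma^2(x)\,dW(x).$$

A nonempty set $S\subset[0,1]$ is *$h$-separated* if its points are at least $h$ apart. Define

$$(1.9)\qquad \rho_n(h)=\max_{S\ h\text{-separated}}\ \min_{t\in S}\Big\{\,|B_h(t)|+\sqrt{\frac{2\,v_h(t)\log\#S}{nh}}\,\Big\}.$$

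This weighs the size of the bias and the variance on a set against the number of nearly independent locations that the set contains.

**Main Theorem.** *Assume* (1.1) *and* (1.2), *and let $\sigma^2$ be bounded. Let $(a_n)$ be regular, with $q_n\to\infty$ and $T(\eta)<\infty$ for all $\eta>0$. Then, almost surely,*

$$\lim_{n\to\infty}\ \sup_{h\in\mathcal H_n}\frac{\big|\,\|f^{nh}-f_o\|_\infty-\rho_n(h)\,\big|}{r_n(h)}=0 .$$

*In particular, this holds under* (1.5) *with $\kappa>2$, for $a_n$ as in* (1.8) *or as in* [4].

Thus, under the hypotheses of [4] alone, $Q$ equals the deterministic number $\limsup_n\sup_h\rho_n(h)/r_n(h)$. With some continuity, the formula simplifies.

**Corollary 1.** *In the setting of the Main Theorem, let $w$ and $\sigma^2$ be continuous on $[0,1]$, and put*

$$\Lambda=\Big\{\frac{2m-1}{2m^2\sin(\pi/(2m))}\ \max_{0\le t\le1}\frac{\sigma^2(t)}{w(t)^{1-1/(2m)}}\Big\}^{1/2}.$$

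(a) *If $f_o\in C^m[0,1]$, then almost surely, uniformly in $h\in\mathcal H_n$,*

$$(1.10)\qquad \|f^{nh}-f_o\|_\infty=\max\Big\{\|B_h\|_\infty,\ \Lambda\sqrt{\frac{\log(1/h)}{nh}}\Big\}+o(r_n(h)).$$

*The upper limit in* (1.4) *is then a limit, and with $p=\lim p_n\in[0,\infty]$,*

$$(1.11)\qquad Q=\max\Big\{\sup_{0<h\le1/2}h^{-m}\|B_h\|_\infty,\ \frac{\Lambda}{\sqrt{1+(2m+1)p}}\Big\}.$$

(b) *For any $f_o\in W^{m,\infty}(0,1)$, almost surely, uniformly in $a_n\le h\le n^{-1/(2m+1)}$,*

$$\sqrt{nh/\log(1/h)}\ \|f^{nh}-f_o\|_\infty\longrightarrow\Lambda .$$

Note that in (1.10), bias and noise combine through a maximum and not a sum. Part (b) identifies the constant $\mathfrak Q_{UE}$ of [4, (1.12)] as $\Lambda$. For any data-driven $h$ in that range, the band $f^{nh}\pm c\sqrt{\log(1/h)/(nh)}$ eventually contains $f_o$ on all of $[0,1]$ if $c>\Lambda$, and eventually fails to do so if $c<\Lambda$.

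We do not evaluate $Q$ in those cases of Theorem 1(a) that the Main Theorem omits, and we do not treat $m=1$ with $q_n\to0$.

Below, $C$ and $c$ denote positive deterministic constants. They may depend on the model and on $(a_n)$, but not on $n$, $h$, $t$ or the small parameters $\delta$ and $\varepsilon$. We write

$$u_n(h)=\sqrt{\frac{\log n}{nh}},\qquad s_n(h)=\sqrt{h^{2m}+u_n(h)^2},$$

so that $b_n=na_ns_n(a_n)$. We have $s_n(h)\asymp r_n(h)$ uniformly in $1/n\le h\le\frac12$. Indeed, $\log(1/h)\asymp\log n$ if $h\le n^{-1/(2m+2)}$, and for larger $h$ both quantities are asymptotic to $h^m$.

## 2. The reproducing kernels

In this section, we derive deterministic bounds that apply both to $W$ and to the empirical design.

**Definition 1.** Let $0<h\le\frac12$ and $A\ge1$. A measure $\mu$ on $[0,1]$ is *$(h,A)$-uniform* if there is an $\ell$ with $h/A\le\ell\le\min\{Ah,1/(2m)\}$ such that $h/A\le\mu(I)\le Ah$ for every closed interval $I\subset[0,1]$ of length $\ell$.

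Taking $\ell=h/(2m)$ shows that $W$ has this property, with $A$ independent of $h$. In this section, $\mu$ is $(h,A)$-uniform and constants may depend on $A$. On $W^{m,2}(0,1)$, put

$$\langle f,g\rangle_{\mu h}=\int fg\,d\mu+h^{2m}\int_0^1f^{(m)}g^{(m)},\qquad \|f\|_{\mu h}^2=\langle f,f\rangle_{\mu h}.$$

**Lemma 1.** *For all $f\in W^{m,2}(0,1)$,*

$$h^{1/2}\|f\|_\infty+\sum_{j=0}^mh^j\|f^{(j)}\|\le C\|f\|_{\mu h}.$$

*Proof.* Let $I\subset[0,1]$ be a closed interval of length $2m\ell$. It contains $m$ intervals of length $\ell$ at mutual distances at least $\ell$. Each of these contains a point $x_k$ with $f(x_k)^2\le(A/h)\int_If^2d\mu$. Let $P$ be the Taylor polynomial of $f$ of degree $m-1$ at an endpoint of $I$. Then, on $I$,

$$|(f-P)^{(j)}|\le Ch^{m-j-1/2}\|f^{(m)}\|_{L^2(I)},\qquad j<m.$$

Bounding $P$ by Lagrange interpolation at $x_1,\dots,x_m$, we get

$$h^{2j+1}\sup_I|f^{(j)}|^2\le C\Big\{\int_If^2d\mu+h^{2m}\int_I|f^{(m)}|^2\Big\},\qquad j<m.$$

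Now cover $[0,1]$ by such intervals, with no point in more than three of them. $\square$

It follows that $\langle\cdot,\cdot\rangle_{\mu h}$ has a symmetric reproducing kernel $R_{\mu h}$. Define $B_{\mu h}\in W^{m,2}(0,1)$ by

$$(2.1)\qquad \langle B_{\mu h},g\rangle_{\mu h}=-h^{2m}\int_0^1f_o^{(m)}g^{(m)}\quad\text{for all } g.$$

Then $R_{Wh}=R_h$, and the choice $g=R_h(t,\cdot)$ shows that $B_{Wh}=B_h$.

To localize these functions, we conjugate with exponentials, following Combes and Thomas [1]. Let $\omega_t(x)=e^{\alpha|x-t|/h}$.

**Lemma 2.** *There is an $\alpha=\alpha(m,A)\in(0,1]$ with the following property. Let $t\in[0,1]$ and $u\in W^{m,2}(0,1)$. Suppose that $|\langle u,\phi g\rangle_{\mu h}|\le M\|g\|_{\mu h}$ for all $g$, for both functions $\phi(x)=e^{\pm\alpha(x-t)/h}$. Then*

$$h^{1/2}\|\omega_tu\|_\infty+\sum_{j=0}^mh^j\|\omega_tu^{(j)}\|\le CM.$$

*Proof.* Take $g=\phi u$, and let $\partial=d/dx$. By Lemma 1,

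$$\langle u,\phi g\rangle_{\mu h}=\int g^2d\mu+\int_0^1\{(h\partial\mp\alpha)^mg\}\{(h\partial\pm\alpha)^mg\}\ge(1-C\alpha)\|g\|_{\mu h}^2 .$$

For small $\alpha$, this gives $\|g\|_{\mu h}\le2M$. Since $\phi\,h^ju^{(j)}=(h\partial\mp\alpha)^jg$, and $\omega_t$ is the maximum of the two functions $\phi$, Lemma 1 finishes the proof. $\square$

For $u=R_{\mu h}(t,\cdot)$ we have $\langle u,\phi g\rangle_{\mu h}=g(t)$, so that $M=Ch^{-1/2}$. Hence, for $0\le j\le m$,

$$(2.2)\qquad |R_{\mu h}(t,x)|\le Ch^{-1}e^{-\alpha|x-t|/h},\qquad h^j\|\omega_t\,\partial^jR_{\mu h}(t,\cdot)\|\le Ch^{-1/2}.$$

Next, partition $[0,1]$ into intervals $I_k$ with lengths between $h/2$ and $h$, and pick $t_k\in I_k$. Then $B_{\mu h}$ is the sum over $k$ of the solutions of (2.1) with the integral restricted to $I_k$. Lemma 2 applies to the $k$-th solution, at the point $t_k$, with $M=Ch^{m+1/2}$. Since $\omega_t\omega_{t_k}\ge e^{\alpha|t-t_k|/h}$, summation over $k$ gives, for all $t$ and $0\le j\le m$,

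$$(2.3)\qquad \|B_{\mu h}\|_\infty\le Ch^m,\qquad h^j\|B_{\mu h}^{(j)}/\omega_t\|\le Ch^{m+1/2}.$$

We also need the dependence on $t$, $h$ and $\mu$. Let $\Psi_h(y)=h^{-1}e^{-\alpha|y|/(2h)}$.

**Lemma 3.** (a) *Let $0<\delta\le1$, $h\le h'\le(1+\delta)h$ and $|t-t'|\le\delta h$. If $\mu$ is also $(h',A)$-uniform, then*

$$|R_{\mu h}(t,x)-R_{\mu h'}(t',x)|\le C\sqrt\delta\,\Psi_h(x-t),\qquad |B_{\mu h}(t)-B_{\mu h'}(t')|\le C\sqrt\delta\,h^m.$$

(b) *If $\nu$ is $(h,A)$-uniform, and $|\mu(I)-\nu(I)|\le\Delta h$ for all intervals $I$ of length at most $h$, then*

$$|R_{\mu h}(t,x)-R_{\nu h}(t,x)|\le C\Delta\,\Psi_h(x-t),\qquad \|B_{\mu h}-B_{\nu h}\|_\infty\le C\Delta h^m.$$

*Proof.* To change $t$ into $t'$, integrate the derivatives of $R_{\mu h}(x,\cdot)$ and $B_{\mu h}$ from $t$ to $t'$, and use Cauchy–Schwarz with (2.2) and (2.3) for $j=1$. To change $h$, let $u=R_{\mu h}(t,\cdot)$. The reproducing property and (2.1) give

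$$\begin{aligned}R_{\mu h}(t,x)-R_{\mu h'}(t,x)&=(h'^{\,2m}-h^{2m})\int_0^1u^{(m)}\,\partial^mR_{\mu h'}(x,\cdot),\\ B_{\mu h}(t)-B_{\mu h'}(t)&=(h'^{\,2m}-h^{2m})\int_0^1u^{(m)}\,(f_o+B_{\mu h'})^{(m)}.\end{aligned}$$

Cauchy–Schwarz, with (2.2) and (2.3) for $j=m$, proves (a).

Likewise, the two differences in (b) equal $\int F\,d(\nu-\mu)$, with $F=u\,R_{\nu h}(x,\cdot)$ and $F=u\,B_{\nu h}$, respectively. Integration by parts on each $I_k$ gives

$$\Big|\int F\,d(\nu-\mu)\Big|\le C\Delta\int_0^1(|F|+h|F'|).$$

Now use (2.2) and (2.3) for $j=0,1$. $\square$

## 3. The design

In this section and the next, $(a_n)$ is regular and $\liminf q_n>0$. In particular, $u_n(h)\le C$ on $\mathcal H_n$. Let $W_n$ be the empirical measure of $X_1,\dots,X_n$.

**Lemma 4.** *There are a constant $A$ and events $\Omega_n$, determined by $X_1,\dots,X_n$, such that almost surely $\Omega_n$ occurs for all large $n$. On $\Omega_n$, for all $h\in\mathcal H_n$ and all $t,x$, the measures $W$ and $W_n$ are $(h,A)$-uniform, and*

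$$(3.1)\qquad \frac1n\sum_{i=1}^n\Psi_h(X_i-t)\le C,$$

$$(3.2)\qquad |R_{W_nh}(t,x)-R_h(t,x)|\le Cu_n(h)\Psi_h(x-t),\qquad\|B_{W_nh}-B_h\|_\infty\le Cu_n(h)h^m.$$

*Proof.* Consider the inequality

$$|W_n(I)-W(I)|\le C\big\{\sqrt{|I|\,n^{-1}\log n}+n^{-1}\log n\big\}.$$

By Bernstein's inequality, for large $C$ it fails with probability at most $2n^{-4}$ for each interval $I$ with endpoints in $n^{-1}\mathbb Z$. If it holds for all of these, then it holds for all intervals with a larger $C$, by approximation from inside and outside. For large $n$, let $\Omega_n$ be the latter event. The Borel–Cantelli lemma gives the first claim.

On $\Omega_n$, the measure $W_n$ satisfies Definition 1 with $\ell=\max\{h/(2m),C'n^{-1}\log n\}$, for a large constant $C'$. This implies (3.1). Lemma 3(b), with $\Delta=Cu_n(h)$, gives (3.2). $\square$

The normal equations for (1.3) are

$$(3.3)\qquad \langle f^{nh},g\rangle_{W_nh}=\frac1n\sum_{i=1}^nY_i\,g(X_i),\qquad g\in W^{m,2}(0,1).$$

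Therefore, on $\Omega_n$,

$$(3.4)\qquad f^{nh}(t)-f_o(t)=B_{W_nh}(t)+\frac1n\sum_{i=1}^nD_i\,R_{W_nh}(t,X_i).$$

## 4. Random sums

We now compare the sum in (3.4) with

$$Z_{nh}(t)=\frac1n\sum_{i=1}^nD_i\,R_h(t,X_i).$$

The first step is a truncation. Regularity and $\liminf q_n>0$ imply that $q_j\le Cq_n$ and $1+p_j\le C(1+p_n)$ for $2\le j\le n$. Hence

$$\beta_n=\log n\,\max_{2\le j\le n}\,(b_j/\log j)$$

satisfies $b_n\le\beta_n\le C_1b_n$, and $\beta_n/\log n$ is nondecreasing. Given $\eta$ with $T(\eta)<\infty$, put

$$D^{(n)}=D\,\mathbb 1(|D|\le\eta\beta_n),\qquad \xi^{(n)}=D^{(n)}-\mathbb E[D^{(n)}\mid X],$$

and define $D_i^{(n)}$ and $\xi_i^{(n)}$ accordingly. Finally, let

$$\lambda_\eta=\frac{\tau}{4C_1\eta},\qquad\theta_n=\frac{\lambda_\eta\log n}{b_n},\qquad V_n(x)=\mathbb E\big[\,|D^{(n)}|^2e^{\theta_n|D^{(n)}|}\mid X=x\,\big].$$

**Lemma 5.** *Let $T(\eta)<\infty$.*

(a) *Almost surely, for large $n$, we have $D_i^{(n)}=D_i$ for all $i\le n$. Also, $\sup_x|\mathbb E[D^{(n)}\mid X=x]|=o(s_n(h))$ uniformly in $h\in\mathcal H_n$.*

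(b) *For $|\theta|\le\theta_n$, we have $\mathbb E[\exp(\theta\xi^{(n)})\mid X]\le\exp(\theta^2V_n(X)/2)$.*

(c) *We have $\sup_xV_n(x)=O(1+p_n)$. If $p_n\to\infty$, then $\sup_xV_n(x)=o(p_n)$.*

(d) *If $p_n$ is bounded and $q_n\to\infty$, then $\sup_x\mathbb E[|D|^{2+\tau}\mid X=x]<\infty$, and $V_n\le\sigma^2+o(1)$ uniformly.*

*Proof.* Let $J=\min\{j\ge2:|D|\le\eta\beta_j\}$, so that $\mathbb E[J\mid X]\le2+T(\eta)$.

The first claim in (a) follows from the Borel–Cantelli lemma, since $\beta_n\uparrow\infty$. The sequence $(b_n/n)^2=a_n(n^{-1}\log n+a_n^{2m+1})$ is eventually nonincreasing, and it is at most $a_ns_n(h)^2$ for $h\in\mathcal H_n$. So, for large $n$, we have $|D|\le C\eta J\sqrt{a_n}\,s_n(h)$ on $\{J>n\}$. As $\mathbb E[D\mid X]=0$, the second claim follows.

Part (b) follows from $e^y\le1+y+\frac12y^2e^{|y|}$, applied to $y=\theta D^{(n)}$.

On $\{J=j\}$, with $j\le n$, we have

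$$\theta_n|D|\le\frac\tau4\,\frac{\beta_j\log n}{\beta_n}\le\frac\tau4\log j,\qquad D^2\le C\eta^2j^{1-\tau}(1+p_j)\log j .$$

Hence, for every fixed $k\ge2$,

$$V_n(x)\le e^{\theta_n\eta\beta_k}\min\{\sigma^2(x),\eta^2\beta_k^2\}+C\eta^2(2+T(\eta))\,k^{-\tau/2}(1+p_n).$$

Here $\theta_n$ is bounded, and it tends to $0$ if $q_n\to\infty$. If $p_n$ is bounded, then also $|D|^{2+\tau}\le C\eta^{2+\tau}J$. Letting first $n$ and then $k$ tend to infinity, we get (c) and (d). $\square$

**Lemma 6.** *Let $T(\eta)<\infty$ for some $\eta$. For each $n$, take a list of at most $n^{30}$ triples $(h,t,g)$, where $h\in\mathcal H_n$, $t\in[0,1]$, and $g$ is a function with $|g(x)|\le\Psi_h(x-t)$ on $\Omega_n$. The list may depend on $X_1,\dots,X_n$. Then, almost surely,*

$$\limsup_{n\to\infty}\ \max_{(h,t,g)}\ \frac1{s_n(h)}\Big|\frac1n\sum_{i=1}^nD_i\,g(X_i)\Big|\le C_2,$$

*where $C_2$ does not depend on the lists. If $p_n\to\infty$ and $T(\eta)<\infty$ for all $\eta$, one may take $C_2=0$.*

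*Proof.* By Lemma 5(a) and (3.1), we may replace $D_i$ by $\xi_i^{(n)}$. On $\Omega_n$, the weights $c_i=h\,g(X_i)$ satisfy $|c_i|\le1$ and $\sum c_i^2\le Cnh$. Take $\theta=\lambda_\eta\log n/(nh\,s_n(h))$. Since $h\,s_n(h)$ increases with $h$, we have $\theta\le\theta_n$. Moreover, $nh\theta^2\le\lambda_\eta^2\log n/(1+p_n)$.

Put $\bar V_n=\sup_xV_n(x)/(1+p_n)$. By Lemma 5(b), on $\Omega_n$,

$$\mathbb P\Big[\,\Big|\sum_{i=1}^nc_i\xi_i^{(n)}\Big|>y\,nh\,s_n(h)\ \Big|\ X_1,\dots,X_n\Big]\le2\,n^{-\lambda_\eta y+C\lambda_\eta^2\bar V_n}.$$

For $y=33/\lambda_\eta+C\lambda_\eta\limsup\bar V_n$, these bounds are summable over the lists and over $n$. Lemma 5(c) now gives the first claim. If $p_n\to\infty$, then $y=33/\lambda_\eta$, which tends to $0$ with $\eta$. $\square$

**Theorem 2.** *Under the assumptions of Theorem* 1(a), *almost surely, uniformly in $h\in\mathcal H_n$,*

$$(4.1)\qquad \|Z_{nh}\|_\infty=O(s_n(h)),\qquad \|f^{nh}-f_o-B_h-Z_{nh}\|_\infty=O(u_n(h)s_n(h)).$$

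*For each $\delta\in(0,\frac12]$, almost surely for large $n$,*

$$(4.2)\qquad |Z_{nh}(t)-Z_{nh'}(t')|\le C\sqrt\delta\,s_n(h)$$

*whenever $h,h'\in\mathcal H_n$, $h\le h'\le(1+\delta)h$ and $|t-t'|\le\delta h$. If $p_n\to\infty$ and $T(\eta)<\infty$ for all $\eta$, then $\|Z_{nh}\|_\infty=o(s_n(h))$ almost surely, uniformly in $h\in\mathcal H_n$.*

*Proof.* Restrict $t$ to $n^{-7}\mathbb Z$ and $h$ to $\frac12+n^{-7}\mathbb Z$, rounding $h$ upward. By Lemma 3(a), this changes $Z_{nh}(t)$ and the sum in (3.4) by at most $Cn^{-3}\sum_{i\le n}|D_i|$. By the strong law of large numbers, this is $O(n^{-2})$, which is negligible. In (4.2), the rounding replaces $\delta$ by at most $2\delta$.

On the grid, apply Lemma 6 to constant multiples of the functions

$$R_h(t,\cdot),\qquad \frac{R_{W_nh}(t,\cdot)-R_h(t,\cdot)}{u_n(h)},\qquad\frac{R_h(t,\cdot)-R_{h'}(t',\cdot)}{\sqrt\delta}.$$

These qualify by (2.2), (3.2) and Lemma 3(a). Together with (3.4) and the bias bound in (3.2), this proves all the claims. $\square$

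Since $\|B_h\|_\infty\le Ch^m$ and $u_n(h)\le C$, Theorem 1(a) follows. For $h\le(n^{-1}\log n)^{1/(2m+1)}$, the remainder in (4.1) is $O((nh)^{-1}\log n)$. This removes the factor $h^{-1/2}$ from [4, Theorem 1], which was responsible for the restriction $h\gg n^{-1/2}$.

## 5. The range of the smoothing parameter

In this section, we show that the rate fails when there are large outliers, and also when the gaps in the design are much longer than $h$.

*Proof of Theorem* 1(b). Let $h=a_{n-1}$, and define $h'$ by $(n-1)h'^{\,2m}=nh^{2m}$. For large $n$, we have $h\in\mathcal H_n$, $h'\in\mathcal H_{n-1}$ and $h\asymp h'\asymp a_n$. Let $\tilde f=f^{n-1,h'}$. Subtracting the normal equations (3.3) for the two splines gives

$$f^{nh}-\tilde f=n^{-1}\{Y_n-\tilde f(X_n)\}\,R_{W_nh}(X_n,\cdot).$$

On $\Omega_n$, a smooth bump $g$ of width $h$ with $g(t)=1$ has $\|g\|_{W_nh}^2\le Ch$. Since $g(t)^2\le R_{W_nh}(t,t)\|g\|^2_{W_nh}$, we get $R_{W_nh}(t,t)\ge c/h$. Consequently,

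$$|D_n|\le Cnh\,\|f^{nh}-\tilde f\|_\infty+\|\tilde f-f_o\|_\infty .$$

On $\{Q<\infty\}$, this yields $|D_n|=O(na_ns_n(a_n))=O(b_n)$ almost surely. But the second Borel–Cantelli lemma gives $\limsup|D_n|/b_n=\infty$ almost surely. $\square$

For part (c), and again in Section 6, we use the *Poisson sample*, in which the sample size is an independent Poisson variable with mean $n$. Its restrictions to disjoint sets are independent. Its size equals $n$ with probability at least $1/(e\sqrt n)$. So, for any event concerning the sample,

$$(5.1)\qquad \mathbb P[\,\cdot\,]\le e\sqrt n\ \mathbb P_{\rm Poisson}[\,\cdot\,].$$

**Lemma 7.** *Let $m\ge2$ and $\mathbb P[D\neq0]>0$. For each sufficiently small $\varepsilon>0$, with $h=\varepsilon n^{-1}\log n$, almost surely $1+\|f^{nh}\|_\infty\ge c/\varepsilon$ for all large $n$.*

*Proof.* Since $\mathbb E[D\mid X]=0$, there are $y_0\in(0,1)$ and a set $F$ of positive measure such that, for both signs,

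$$\mathbb P[\,y_0\le\pm D\le1/y_0\mid X=x\,]\ge y_0,\qquad x\in F.$$

Let $G=\log n/(8w_2n)$ and $k=\lceil\varepsilon^2\log n\rceil$. Then $h/G=8w_2\varepsilon$, which we may assume is at most $\frac12$. Cut $[0,1]$ into blocks $[z-2G,z+2G)$, discarding the remainder. In each block, put $I_\pm=z\pm[h,2h]$. Call the block *good* if it contains exactly $2k$ design points and, for each sign, $k$ of them lie in $I_\pm$ and have $y_0\le\pm D_i\le1/y_0$.

By Lebesgue's density theorem, for large $n$ at least $c/G$ blocks have $|F\cap I_\pm|\ge h/2$ for both signs. In such a block, the expected number of points of each of the two kinds is at least $w_1y_0nh/2$, and this exceeds $k$ if $\varepsilon$ is small. So, in the Poisson sample, the block is good with probability at least

$$e^{-4w_2nG}(k^k/k!)^2\ge n^{-1/2}.$$

By (5.1), the probability that there is no good block is at most $e\sqrt n\exp(-c\sqrt n/\log n)$. Hence, almost surely, a good block exists for all large $n$.

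Fix a good block, and write $f=f^{nh}$ and $M=1+\|f\|_\infty$. By (3.3), $f\in C^{2m-2}$ is a polynomial of degree at most $2m-1$ between design points, and $f^{(2m-1)}$ jumps by $(-1)^m(Y_i-f(X_i))/(nh^{2m})$ at $X_i$. On the two empty intervals $2h<|x-z|<2G$, Markov's inequality for polynomials gives $|f^{(j)}|\le CMG^{-j}$. By Taylor's formula at $z-2h$, the oscillation of $f$ over $[z-2h,z+2h]$ is therefore at most

$$CM\,h/G+CM\,k/(nh)\le CM\varepsilon .$$

For large $n$, the same bound holds for the oscillation of $f-f_o$.

Let $\bar x$ be the mean of the $2k$ points, so that $|\bar x-z|\le h/2$. Fix a smooth $\chi$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$, and set

$$g(x)=\chi\big((x-z)/G\big)\,(x-\bar x)/h .$$

Then $\sum_ig(X_i)=0$. At the $2k$ points, $g(X_i)$ has the sign of $D_i$, and $\frac12\le|g(X_i)|\le\frac52$. Thus

$$\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}g(X_i)\ge\frac kn\,(y_0-CM\varepsilon).$$

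By (3.3), the left side equals $h^{2m}\int f^{(m)}g^{(m)}$. Because $m\ge2$, the function $g^{(m)}$ vanishes outside the two empty intervals. Since $|g^{(m)}|\le CG^{1-m}/h$, the left side is at most

$$CMh\,(h/G)^{2m-2}\le CMh\varepsilon^2\le CM\varepsilon\,k/n .$$

It follows that $y_0\le CM\varepsilon$. $\square$

*Proof of Theorem* 1(c). The value $h=\varepsilon n^{-1}\log n$ belongs to $\mathcal H_n$ infinitely often, and $r_n(h)\to\varepsilon^{-1/2}$. By Lemma 7, $Q\ge c\,\varepsilon^{-1/2}-C\varepsilon^{1/2}$ almost surely. Let $\varepsilon\to0$ along a sequence. $\square$

## 6. Random sums: sharp constants

In this section, the assumptions of the Main Theorem hold and $p_n$ is bounded. By (2.2), $v_h(t)\le C$. Fix $\varepsilon\in(0,\frac12]$, and let

$$N_k=\lceil(1+\varepsilon)^k\rceil,\qquad\Gamma_n=\mathcal H_n\cap\{\tfrac12(1+\varepsilon^2)^{-j}:j=0,1,\dots\}.$$

The sets $\Gamma_n$ eventually increase with $n$, and $\#\Gamma_n=O(\log n)$.

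**Lemma 8.** *For each $N=N_k$ and $h\in\Gamma_N$, let $t_1,t_2,\dots$ be a deterministic list of at most $N$ points of $[0,1]$. Almost surely, for large $k$, for all such $h$, all $i$, and all $N_{k-1}<n\le N$,*

$$|Z_{nh}(t_i)|\le\sqrt{\frac{2v_h(t_i)\log i}{Nh}}+C\varepsilon s_N(h).$$

*Proof.* Let $\psi=hR_h(t_i,\cdot)$ and $v=v_h(t_i)$. Then $|\psi|\le C$, $\mathbb E\psi(X)^2\le Ch$ and $\mathbb E[\psi(X)^2\sigma^2(X)]=hv$. Put

$$d=\frac{\log i}{\log N}\le1,\qquad y=\sqrt{2vd}+\varepsilon,\qquad\bar v=v+\frac{\varepsilon^2}4,\qquad\theta=\frac{y\,u_N(h)}{\bar v}.$$

We have $\theta|\psi|\le C\varepsilon^{-2}q_N^{-1/2}\to0$. Since $p_N$ is bounded, we can choose $\eta=\eta(\varepsilon)$ so small that $\theta|\psi|\le\theta_N$. By Lemma 5(b) and (d), for large $N$, uniformly in $h$ and $i$,

$$\mathbb E\exp\big(\pm\theta\psi(X)\xi^{(N)}\big)\le\mathbb E\exp\big(\tfrac12\theta^2\psi(X)^2V_N(X)\big)\le\exp\big(\tfrac12\theta^2h\bar v\big).$$

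Since $y^2\ge2\bar vd+\varepsilon^2/2$, Doob's maximal inequality gives

$$\mathbb P\Big[\max_{n\le N}\Big|\sum_{j=1}^n\psi(X_j)\xi_j^{(N)}\Big|>y\,Nh\,u_N(h)\Big]\le2N^{-y^2/(2\bar v)}\le2\,i^{-1}N^{-c\varepsilon^2}.$$

The sum over $i$ and $h$ is $O(N^{-c\varepsilon^2}\log^2N)$, which is summable along $N=N_k$. We remove the truncation by Lemma 5(a) and (3.1), at sample size $N$. Thus, almost surely for large $k$,

$$|Z_{nh}(t_i)|\le(N/n)\{y\,u_N(h)+o(s_N(h))\}.$$

Finally, $N/n\le1+2\varepsilon$ and $y\le C$. $\square$

For the lower bound, we use the device of de Acosta [2], who derives moderate deviations from the central limit theorem by splitting a sum into pieces.

**Lemma 9.** *For each $n$ and each $h$ in a deterministic subset of $\Gamma_n$, let $S$ be a deterministic $h$-separated set with*

$$(6.1)\qquad 2v_h(t)\log\#S\ge\varepsilon^2\log n\quad\text{for all } t\in S,$$

*and let $\zeta(t)=\pm1$ be deterministic signs. Almost surely, for large $n$ and all such $h$, there is a $t\in S$ with*

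$$\zeta(t)Z_{nh}(t)\ge\sqrt{\frac{2v_h(t)\log\#S}{nh}}-C\varepsilon s_n(h).$$

*Proof.* For large $n$ we have $\#S\le n$. So (6.1) gives $v_h\ge\varepsilon^2/2$ on $S$, and $\#S\ge n^{c\varepsilon^2}$. For an integer $L$, put

$$\psi_t(x)=\zeta(t)\,hR_h(t,x)\,\mathbb 1(|x-t|\le Lh),\qquad\tilde v(t)=h^{-1}\mathbb E[D^2\psi_t(X)^2].$$

By (2.2), we can fix $L=L(\varepsilon)$ such that $\tilde v(t)\ge v_h(t)-\varepsilon^2/4$, and such that $|R_h(t,x)|\le\varepsilon\Psi_h(x-t)$ for $|x-t|>Lh$. Let $U(t)=\sum_iD_i\psi_t(X_i)$. By Lemma 6, almost surely for large $n$,

$$|\zeta(t)Z_{nh}(t)-U(t)/(nh)|\le C\varepsilon s_n(h)$$

for all $h$ and $t$ under consideration. It therefore suffices to find a $t\in S$ with

$$(6.2)\qquad U(t)\ge(1-\varepsilon)\sqrt{2nh\,\tilde v(t)\log\#S}.$$

Pass to the Poisson sample. Fix $z$ so large that a standard normal variable exceeds $(1-\varepsilon)z$ with probability greater than $e^{-(1-\varepsilon)z^2/2}$. Let $k=\lceil2z^{-2}\log\#S\rceil$. Then $U(t)$ is distributed as the sum of $k$ independent, identically distributed compound Poisson variables, with mean $0$ and variance $nh\tilde v(t)/k$. By Lemma 5(d) and $\tilde v(t)\ge\varepsilon^2/4$, each standardized piece has characteristic function

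$$s\mapsto\exp\big\{-s^2/2+O\big(|s|^{2+\tau}(nh/k)^{-\tau/2}\big)\big\}.$$

As $k=O(\log n)$ and $q_n\to\infty$, the standardized pieces are asymptotically standard normal, uniformly in $h$ and $t$. If all of them exceed $(1-\varepsilon)z$, then (6.2) holds. So, for large $n$, (6.2) has probability at least

$$e^{-(1-\varepsilon)kz^2/2}\ge e^{-z^2/2}(\#S)^{\varepsilon-1}.$$

Now keep every $(2L+1)$-st point of $S$. The corresponding $\psi_t$ have disjoint supports, so the $U(t)$ are independent. By (5.1), in the original sample, (6.2) fails for all $t\in S$ with probability at most

$$e\sqrt n\,\exp\big\{-e^{-z^2/2}(\#S)^\varepsilon/(2L+1)\big\}.$$

Since $\#S\ge n^{c\varepsilon^2}$, this is summable over $h$ and $n$. $\square$

## 7. The kernel in the interior

For Corollary 1, we need the limits of $v_h$ and $B_h$ away from the endpoints. Let $K$ be the kernel of Silverman [13], with Fourier transform $(1+y^{2m})^{-1}$. By the residue theorem, $K,\dots,K^{(m)}$ are bounded and decay exponentially. By Plancherel's theorem,

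$$\int_{\mathbb R}K^2=\frac1\pi\int_0^\infty\frac{dy}{(1+y^{2m})^2}=\frac{2m-1}{4m^2\sin(\pi/(2m))}.$$

**Lemma 10.** *Let $w$ and $\sigma^2$ be continuous. As $h\to0$, uniformly in $t$ with $\min(t,1-t)\ge h\log(1/h)$,*

$$v_h(t)=\sigma^2(t)\,w(t)^{-1+1/(2m)}\int_{\mathbb R}K^2+o(1).$$

*If $f_o\in C^m[0,1]$, then also $B_h(t)=o(h^m)$, uniformly in these $t$.*

*Proof.* Let $h_t=h\,w(t)^{-1/(2m)}$ and $H(x)=K((x-t)/h_t)/(w(t)h_t)$. Then

$$w(t)\int_{\mathbb R}Hg+h^{2m}\int_{\mathbb R}H^{(m)}g^{(m)}=g(t),\qquad g\in W^{m,2}(\mathbb R).$$

Take a smooth $\chi$, supported in $(0,1)$ and equal to $1$ on $[h,1-h]$, with $|\chi^{(j)}|\le Ch^{-j}$ for $j\le m$. For $g\in W^{m,2}(0,1)$,

$$\langle H-R_h(t,\cdot),g\rangle_{Wh}=\langle H,(1-\chi)g\rangle_{Wh}+\int_0^1(w-w(t))H\chi g .$$

The right side is $o(h^{-1/2})\|g\|_{Wh}$, by Lemma 1, the decay of $K$ and $K^{(m)}$, and the uniform continuity of $w$. Hence

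$$\|H-R_h(t,\cdot)\|_{Wh}=o(h^{-1/2}).$$

So we may replace $R_h(t,\cdot)$ by $H$ in the definition of $v_h(t)$, and the first claim follows.

Next, $h^m\partial^m(H-R_h(t,\cdot))\to0$ in $L^1(0,1)$. To see this, use Cauchy–Schwarz on $|x-t|\le Lh$, use (2.2) and the decay of $K^{(m)}$ on the rest, and let $L\to\infty$. By (2.1),

$$h^{-m}B_h(t)=-h^m\int_0^1f_o^{(m)}H^{(m)}+o(1).$$

If $f_o^{(m)}$ is continuous, this tends to $0$ uniformly, because $\int_{\mathbb R}K^{(m)}=0$. $\square$

## 8. The exact uniform error

*Proof of the Main Theorem.* Let $M_n(h)=\|B_h+Z_{nh}\|_\infty$. Since $u_n(h)\le q_n^{-1/2}\to0$, by (4.1) it suffices to show that $M_n(h)-\rho_n(h)=o(s_n(h))$ almost surely, uniformly in $h\in\mathcal H_n$. One-point sets are allowed in (1.9), and $\#S\le n$ always, so

$$(8.1)\qquad \|B_h\|_\infty\le\rho_n(h)\le\|B_h\|_\infty+Cu_n(h).$$

If $p_n\to\infty$, then $u_n(h)/s_n(h)\le(1+p_n)^{-1/2}\to0$, and the last part of Theorem 2 gives the result. So assume that $p_n$ is bounded. Fix $\varepsilon$ such that $1/\varepsilon\ge2$ is an integer. The statements below hold almost surely for large $n$.

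*Reduction to $\Gamma_n$.* For $h\in\mathcal H_n$, take $h'\in\Gamma_n$ with $h\le h'\le(1+\varepsilon^2)h$. By Lemma 3(a) and (4.2), $|M_n(h)-M_n(h')|\le C\varepsilon s_n(h)$.

The same bound holds for $\rho_n$. Indeed, by Lemma 3(a), passing from $h$ to $h'$ changes $B_h(t)$ by at most $C\varepsilon h^m$. It changes $\sqrt{v_h(t)/h}$, which is the $L^2(\sigma^2dW)$ norm of $R_h(t,\cdot)$, by at most $C\varepsilon h^{-1/2}$. Every $h'$-separated set is $h$-separated. Conversely, keeping every second point of an $h$-separated set makes it $h'$-separated, and lowers $\sqrt{\log\#S}$ by at most $1$. This costs $O((nh)^{-1/2})=o(s_n(h))$. Thus we need only consider $h\in\Gamma_n$.

*The upper bound.* Let $N=N_k$ and $h\in\Gamma_N$. Let $S$ be one of the $h$-separated sets

$$[0,1]\cap h(j\varepsilon^2+\mathbb Z),\qquad j=0,1,\dots,\varepsilon^{-2}-1.$$

We label its points in reverse order. When $i$ points are still unlabeled, they form an $h$-separated set. By (1.9), one of them, which we call $t_i$, satisfies

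$$|B_h(t_i)|+\sqrt{\frac{2v_h(t_i)\log i}{Nh}}\le\rho_N(h).$$

Apply Lemma 8 to these lists, once for each $j$. For $N_{k-1}<n\le N$, we obtain

$$|B_h(t_i)+Z_{nh}(t_i)|\le\rho_N(h)+C\varepsilon s_N(h)\le\rho_n(h)+C\varepsilon s_n(h).$$

Every $t\in[0,1]$ lies within $\varepsilon^2h$ of one of the sets $S$. By Lemma 3(a) and (4.2),

$$M_n(h)\le\rho_n(h)+C\varepsilon s_n(h),\qquad h\in\Gamma_n .$$

*The lower bound.* For $h\in\Gamma_n$, let $S$ attain the maximum in (1.9). Such a set exists by compactness, since $B_h$ and $v_h$ are continuous. If (6.1) holds, choose $\zeta(t)$ so that $\zeta(t)B_h(t)=|B_h(t)|$. Lemma 9 then gives

$$(8.2)\qquad M_n(h)\ge\rho_n(h)-C\varepsilon s_n(h).$$

If (6.1) fails, then $\rho_n(h)\le\|B_h\|_\infty+\varepsilon u_n(h)$. Apply Lemma 8 to the list consisting of a single point $t_1$ at which $|B_h|$ is maximal. This gives $|Z_{nh}(t_1)|\le C\varepsilon s_n(h)$, and (8.2) holds again.

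Letting $\varepsilon\to0$ completes the proof. $\square$

*Proof of Corollary* 1. For (1.10), we must show that $\rho_n(h)$ differs from the stated maximum by $o(s_n(h))$. For $h>n^{-1/(2m+2)}$, this follows from (8.1), because $u_n(h)=o(s_n(h))$. So let $h\le n^{-1/(2m+2)}$.

Suppose that all points of an $h$-separated set $S$ lie within $h\log(1/h)$ of the endpoints. Then $\#S=O(\log n)$, and the minimum in (1.9) is at most $\|B_h\|_\infty+o(u_n(h))$. Otherwise, Lemma 10 applies to some point of $S$. Since $\#S\le1+1/h$, the minimum is then at most

$$\Lambda\sqrt{\log(1/h)/(nh)}+o(s_n(h)).$$

Conversely, $\rho_n(h)\ge\|B_h\|_\infty$. Moreover, given $\varepsilon>0$, Lemma 10 provides a fixed interval on which $2v_h\ge\Lambda^2-\varepsilon$ for small $h$. This interval contains an $h$-separated set with $\log\#S=\log(1/h)+O(1)$. This proves (1.10).

Continuity of $f_o^{(m)}$ was used only to get $B_h(t)=o(s_n(h))$ in the interior. For $h\le n^{-1/(2m+1)}$ we have $\|B_h\|_\infty\le Ch^m=o(u_n(h))$ in any case, so the same argument proves (b).

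It remains to prove (1.11). We have $r_n(h)\ge h^m$, and $r_n(h)\to h^m$ for fixed $h$. Therefore

$$\sup_{h\in\mathcal H_n}\|B_h\|_\infty/r_n(h)\longrightarrow\sup_{0<h\le1/2}h^{-m}\|B_h\|_\infty .$$

Also,

$$\frac{\log(1/h)}{nh\,r_n(h)^2}\le\Big\{1+\frac{nh^{2m+1}}{\log(1/h)}\Big\}^{-1}.$$

The right side decreases in $h$, and for large $n$ equality holds at $h=a_n$. Finally, $na_n^{2m+1}/\log(1/a_n)=p_n\log n/\log(1/a_n)$ tends to $(2m+1)p$. This is because $\log n/\log(1/a_n)$ stays between two positive constants, and tends to $2m+1$ when $0<p<\infty$. Now (1.11) follows from (1.10). $\square$
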